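\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title{The Size of Robust ReLU Classifiers for Linearly Separable Data:\\ Exact Growth Rates from Antichains and Sphere Packings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two classes in $[0,1]^d$ can be linearly separable and $2\epsilon$ apart, and still require a huge network to be classified robustly at a radius $\delta<\epsilon$. Li, Jin, Zhong, Hopcroft and Wang (2022) showed that $\Omega((2\epsilon)^{-(d-1)/6})$ parameters can be necessary. We determine the true growth rate in both norms that they consider. Under $\ell_\infty$ attacks the worst-case size of a ReLU network is $K^{(d-1)/2}$, where $K=\lfloor\frac{1-2\delta}{2\epsilon-2\delta}\rfloor+1$, up to a factor polynomial in $d$ and independent of $\epsilon$ and $\delta$. Under $\ell_2$ attacks, with $\epsilon$ and $\delta$ fixed, it is
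\[
\sqrt{\Delta_d}\,\Big(\frac{(1+o(1))\,d}{2\pi e\,(\epsilon^2-\delta^2)}\Big)^{d/4},
\]
where $\Delta_d$ is the optimal sphere packing density in $\R^d$. The hard instances have linear margin $\delta$, the largest possible, and networks well below these sizes have robust test error close to $1/2$ on them. For networks of polynomial depth we show that both rates are squared.
\end{abstract}

\section{Introduction}

Small, carefully chosen changes to an input can alter the prediction of an accurate neural network \citep{szegedy}. Adversarial training \citep{madry} largely removes this weakness on the training set, but much of it remains on fresh data. Overlap between the classes does not account for this: \citet{yang} found that in common image data sets the classes are far apart compared with the attack radius. The relevant conditions are the following.

\begin{definition}[Separation and margin]
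Sets $A,B\subset\R^d$ are \emph{$2\epsilon$-separated} in $\ell_p$ if $\|a-b\|_p\ge2\epsilon$ for all $a\in A$ and $b\in B$. They are \emph{linearly separable} if some nonconstant affine function is positive on $A$ and negative on $B$. They have \emph{margin} $\gamma$ if this function can be chosen so that its zero set is at $\ell_p$ distance at least $\gamma$ from $A\cup B$.
\end{definition}

For $2\epsilon$-separated classes, a classifier that is robust at any given radius $\delta<\epsilon$ exists. \citet{li} asked how large a network must be to represent one. Their main result (Theorem 4.3) gives linearly separable, $2\epsilon$-separated sets in $[0,1]^d$ on which small robust test error requires $\Omega((2\epsilon)^{-(d-1)/6})$ parameters. Their upper bound (Theorem 3.3) is $\widetilde O((\epsilon-\delta)^{-d})$. The two bounds differ in the exponent and in the base, and neither depends on the norm. We close this gap for the following quantity.

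\begin{definition}[Robust size]
Let $d\ge2$, $0<\delta<\epsilon\le\frac12$ and $p\in\{2,\infty\}$. The \emph{robust size} $N_p=N_p(d,\epsilon,\delta)$ is the least $n$ with this property: for all linearly separable $A,B\subset[0,1]^d$ that are $2\epsilon$-separated in $\ell_p$, some ReLU network with at most $n$ parameters has sign $+1$ on $A+\B_p(\delta)$ and sign $-1$ on $B+\B_p(\delta)$.
\end{definition}

These ranges of $d,\epsilon,\delta,p$ are assumed throughout. Let $\kappa_d$ be the volume of the Euclidean unit ball and $\Delta_d$ the optimal density of a packing of equal balls in $\R^d$. Put
\begin{equation}\label{eq:M}
K=\Big\lfloor\frac{1-2\delta}{2(\epsilon-\delta)}\Big\rfloor+1,\qquad
M_\infty=\frac{K^{d-1}}{\sqrt d},\qquad
M_2=\frac{\Delta_d}{\sqrt d\,\kappa_d\,(\epsilon^2-\delta^2)^{(d-1)/2}} .
\end{equation}
Note that $K\ge2$ and $K>1/(2\epsilon)$. We prove the following, summarized in Table~\ref{tab}.

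\begin{itemize}
\item In Section~\ref{sec:lower} we construct classes with margin $\delta$ on which every ReLU network with $n$ parameters has robust test error at least $\frac12-O\big((n+\log d)/\sqrt{M_p}\big)$.
\item In Section~\ref{sec:inf} we prove $N_\infty=O(d^2K^{(d-1)/2})$. This is within a factor $O(d^{9/4})$ of the lower bound for all $d,\epsilon,\delta$.
\item In Section~\ref{sec:two} we prove $N_2\le e^{o(d)}\sqrt{M_2}$ for each fixed ratio $\delta/\epsilon$, uniformly in $\epsilon$. This is the hardest step, since the construction has to match the best sphere packing, whose density is unknown.
\item In Section~\ref{sec:depth} we show that at polynomial depth the optimal size is $e^{o(d)}M_p$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Number of parameters for robust classification of linearly separable data.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
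\hline
 & $\ell_\infty$ attacks & $\ell_2$ attacks\\ \hline
Lower bound of \citet{li} & $\Omega((2\epsilon)^{-(d-1)/6})$ & $\Omega((2\epsilon)^{-(d-1)/6})$\\ \hline
New lower bound (Thm~\ref{thm:lower}) & $\Omega(d^{-1/4}K^{(d-1)/2})$ & $\Omega(\sqrt{M_2})$\\ \hline
New upper bound (Thms~\ref{thm:inf}, \ref{thm:two}) & $O(d^2K^{(d-1)/2})$ & $e^{o(d)}\sqrt{M_2}$\\ \hline
Optimum at polynomial depth (Thm~\ref{thm:depth}) & $e^{o(d)}K^{d-1}$ & $e^{o(d)}M_2$\\ \hline
\end{tabular}
\end{table}

\subsection{Implications of our results}

First, the base of the exponential under $\ell_\infty$ attacks is exactly $\lim_{d\to\infty}N_\infty^{1/d}=\sqrt K$. For $\epsilon=0.1$ and $\delta=0.05$, the earlier bounds placed it between $5^{1/6}\approx1.31$ and $20$. It equals $\sqrt{10}\approx3.16$. For $\epsilon<\frac12$ it tends to infinity as $\delta$ approaches $\epsilon$, whereas the earlier lower bound does not depend on $\delta$.

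Second, under $\ell_2$ attacks the size is superexponential, $d^{d/4+o(d)}$. For fixed $\epsilon$ and $\delta$,
\begin{equation}\label{eq:equiv}
\frac{N_2^{4/d}}{d}=(1+o(1))\,\frac{\Delta_d^{2/d}}{2\pi e(\epsilon^2-\delta^2)} .
\end{equation}
Finding the asymptotics of the left side is therefore equivalent to finding the exponential rate of $\Delta_d$.

Third, the benefit of a margin ends abruptly. If the margin exceeds $\delta$, then $d+1$ parameters suffice. Margin exactly $\delta$ already allows the worst possible growth rate.

\subsection{Related works}

\noindent\textbf{Size of robust classifiers.}
\citet{nakkiran} attached the value of a random Boolean function to its input as an easily erased coordinate. This gives a linearly separable task on which classifiers below an exponential complexity have robust error near $1/2$. \citet{li} place such a coordinate over a grid or a packing of spacing $2\epsilon$, and \citet{lili} state an exponential bound for tasks that have a polynomial-size clean classifier. We keep the layout of \citet{li}, in which points of a hyperplane are pushed to one side or the other according to their labels. Replacing their exponent $1/6$ by $1/2$ takes only a more careful count of architectures, and their Theorem 3.4 already has exponent $1/2$ without linear separability. Our contribution is the optimal bases and the matching upper bounds.

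\medskip\noindent\textbf{Robust memorization and robust shattering.}
\citet{gao}, \citet{yu} and \citet{kim} study robust fitting of a finite sample, with bounds in terms of its cardinality. The VC arguments of \citet{gao} and \citet{kim} shatter points inside the attack balls, and the factor $1-\delta^2/\epsilon^2$ appears in the latter. The general notion is the robust shattering of \citet{montasser}. In our problem the classes are arbitrary sets, and the question is how many points can be robustly shattered inside the cube.

\medskip\noindent\textbf{Bit extraction.}
Deep ReLU networks can store $T$ bits in $O(\sqrt T)$ parameters \citep{bmm,bartlett,yarotsky,vardi}, and \citet{siegel} extended this to sparse vectors. Errors near grid boundaries can be removed by taking a median over several grids \citep{lu,siegel}. Appendix~\ref{app:nets} proves the versions of these known techniques that we need, with explicit dependence on $d$.

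\medskip\noindent\textbf{Sphere packing.}
To our knowledge the best lower and upper bounds on $\Delta_d$ remain exponentially far apart; see \citet{kl}, \citet{cohn}, \citet{klartag} and \citet{zubrilina}. Our proofs use only $2^{-d}\le\Delta_d\le1$.

\subsection{Notations}

We write $\B_p(r)$ for the closed $\ell_p$ ball of radius $r$ about the origin, $\one$ for the all-ones vector, and $e_i$ for the coordinate vectors. Let $\sigma(t)=\max\{t,0\}$, and let $\sgn t$ be $+1$ for $t>0$ and $-1$ otherwise. A ReLU network of depth $L$ is a composition of $L$ affine maps with $\sigma$ applied coordinatewise in between. Its size, or number of parameters, is the number of nonzero weights and biases. The class $\F_n$ consists of the scalar networks on $\R^d$ of size at most $n$, and $\F_{n,L}$ of those that also have depth at most $L$. The VC dimension of a real-valued class is that of its signs. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless we say otherwise, and a term $o(d)$ may have either sign.

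\section{Lower Bounds for Linearly Separable Data}\label{sec:lower}

\subsection{Main result for ReLU networks}

We measure error as \citet{li} do. Points of $A$ have label $y=+1$ and points of $B$ have label $y=-1$.

\begin{definition}[Robust test error, balanced distribution]
For a distribution $P$ on $A\cup B$, let $\Err_P^{p,\delta}(f)$ be the probability over $x\sim P$ that $\sgn f$ differs from the label of $x$ somewhere on $x+\B_p(\delta)$. If $A\cup B$ is finite, $P$ is \emph{$\mu_0$-balanced} when every point has mass at least $\mu_0/|A\cup B|$.
\end{definition}

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following holds for all $d\ge2$, $0<\delta<\epsilon\le\frac12$ and $p\in\{2,\infty\}$. There are finite sets $A,B\subset[0,1]^d$, $2\epsilon$-separated and with margin $\delta$ in $\ell_p$, such that for all $n,L\ge1$, all $f\in\F_{n,L}$ and every $\mu_0$-balanced $P$,
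\[
\Err_P^{p,\delta}(f)\ \ge\ \mu_0\left(\frac12-C\,\frac{\min\big\{n+\log d,\ \sqrt{nL\log(nd)}\big\}}{\sqrt{M_p}}\right).
\]
Moreover $N_p=\Omega(\sqrt{M_p})$.
\end{theorem}

The constant $\frac12$ cannot be raised, since one of the two constant classifiers always has error at most $\frac12$.

\begin{remark}
The hardness does not depend on the attack balls merely touching the hyperplane. The error is nondecreasing in the radius, so for any $\gamma<\delta$ the theorem also gives a hard instance with margin $\gamma$, with $M_p$ evaluated at $\gamma$ in place of $\delta$.
\end{remark}

\subsection{Lower bound for more general models}

\begin{theorem}\label{thm:general}
Let $\mathcal G$ be any class of functions on $\R^d$ with VC dimension at most $V$, where $V\ge1$. There are finite sets $A,B\subset[0,1]^d$, $2\epsilon$-separated and with margin $\delta$ in $\ell_p$, such that $\Err_P^{p,\delta}(g)\ge\mu_0\big(\frac12-C\sqrt{V/M_p}\big)$ for all $g\in\mathcal G$ and every $\mu_0$-balanced $P$.
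\end{theorem}

\subsection{Proof sketch of Theorem~\ref{thm:lower}}

Take points $z_1,\dots,z_M$ in a hyperplane, a unit vector $u$ and random labels $y_i$, and use the data points $z_i+y_i\delta u$. A robust classifier must output $y_i$ at $z_i$. The displacement itself helps to separate opposite labels, so the $z_i$ may be closer together than $2\epsilon$.

For $p=\infty$ we take $u=\one$ and a level set of the coordinate sum in a grid of spacing $2(\epsilon-\delta)$. Such a set is an antichain, as in Sperner's theorem \citep{debruijn}. Any point with label $+1$ therefore exceeds any point with label $-1$ in some coordinate, and the displacement adds $2\delta$ to that difference. For $p=2$ we take $u=e_d$. By Pythagoras, spacing $2\sqrt{\epsilon^2-\delta^2}$ suffices, and we use a thin slice of a nearly optimal sphere packing. The full proofs are in Appendix~\ref{app:lower}.

\section{A Matching Upper Bound for $\ell_\infty$ Attacks}\label{sec:inf}

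We now show that no linearly separable pair is much harder than the antichain.

\begin{theorem}\label{thm:inf}
There are universal constants $C_1,C_2>0$ such that for all $d\ge2$ and $0<\delta<\epsilon\le\frac12$,
\[
C_1\,d^{-1/4}K^{(d-1)/2}\ \le\ N_\infty(d,\epsilon,\delta)\ \le\ C_2\,d^{2}K^{(d-1)/2}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Clamp the input to $[\delta,1-\delta]^d$ and cut this cube into $K^d$ cells. The cells are too small to meet both attacked classes, so it is enough to store one label for each. The labels can be chosen so that the positive cells form a union of cubes of side about $2\delta$, whose boundary stays within $O(\epsilon)$ of the separating hyperplane. We show that such a set is described by a binary subdivision tree with $O(d^2K^{d-1})$ leaves. A network can evaluate a tree with $T$ leaves using $O(\sqrt T)$ parameters, and a vote among $2d+1$ shifted copies handles inputs near cell boundaries. See Appendix~\ref{app:inf}.
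\end{proof}

\section{A Matching Upper Bound for $\ell_2$ Attacks}\label{sec:two}

In the Euclidean case, covering the cube by small balls and storing data for each is too wasteful. A covering has density at least $1$, while the lower bound contains the exponentially small factor $\Delta_d$. The lower bound is nevertheless the right one.

\begin{theorem}\label{thm:two}
For every $c\in(0,1)$ there is a function $\omega_c(d)=o(d)$ such that for all $d\ge2$ and $0<\epsilon\le\frac12$, with $\delta=c\epsilon$,
\[
C_1\sqrt{M_2}\ \le\ N_2(d,\epsilon,\delta)\ \le\ e^{\omega_c(d)}\sqrt{M_2},
\]
where $C_1>0$ is universal.
\end{theorem}

Since $\kappa_d=e^{o(d)}(2\pi e/d)^{d/2}$, this gives \eqref{eq:equiv} and the formula in the abstract. For fixed $d$ and $c$ it also shows that $N_2$ has order exactly $\epsilon^{-(d-1)/2}$ as $\epsilon\to0$.

The key is the following lemma, which bounds the size of a cover by a packing number at the same scale as in the lower bound.

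\begin{lemma}[Covering by partners]\label{lem:cover}
Let $0<c<r$, let $D\subset\R^d$ be bounded, and let $\Pi$ be the largest number of points of $D$ with mutual Euclidean distances at least $2\sqrt{r^2-c^2}$. Let $Y\subset\R^d$ be finite and nonempty. Suppose that each $y\in Y$ has a partner $\alpha(y)\in\R^d$ with $\|y-\alpha(y)\|_2\le2c$ and $\frac12(y+\alpha(y))\in D$. Then there is $S\subset\alpha(Y)$ with $|S|\le2\Pi(1+\log_2|Y|)$ such that every $y\in Y$ is at distance less than $2r$ from $S$.
\end{lemma}

\begin{proof}
Let $Y'\subset Y$ be nonempty. Draw $y_1,\dots,y_{2\Pi}$ independently and uniformly from $Y'$, and put $a_i=\alpha(y_i)$. Call $i$ \emph{isolated} if $\|y_i-a_j\|_2\ge2r$ for all $j\ne i$. Write $y_i=m_i+u_i$ and $a_i=m_i-u_i$, so that $m_i\in D$ and $\|u_i\|_2\le c$. If $i\ne j$ are both isolated, the parallelogram law gives
\[
8r^2\le\|y_i-a_j\|_2^2+\|y_j-a_i\|_2^2=2\|m_i-m_j\|_2^2+2\|u_i+u_j\|_2^2\le2\|m_i-m_j\|_2^2+8c^2 .
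\]
So $\|m_i-m_j\|_2\ge2\sqrt{r^2-c^2}$, and at most $\Pi$ indices are isolated. By symmetry the last index is isolated with probability at most $\frac12$. Hence, for some choice of $a_1,\dots,a_{2\Pi-1}$, at least half of $Y'$ is at distance less than $2r$ from these points. Start with $Y'=Y$, remove the covered points, and repeat. At most $1+\log_2|Y|$ rounds are needed.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:two}]
Cut the cube into cells of side about $\epsilon d^{-2/5}$. For each cell, Lemma~\ref{lem:cover} provides a short list $S\subset A$ such that balls of radius slightly below $2\epsilon$ about $S$ cover $z+\B_2(\delta)$, for every attacked positive point $z$ in the cell. For an attacked negative point they cannot, since $z+\B_2(\delta)$ then contains a point of $B$. The network fetches the list of its cell and tests this covering property.

The cells are large enough that their packing numbers are bounded in terms of volume and $\Delta_d$, with a loss of only $e^{o(d)}$. The lists near the hyperplane then take $e^{o(d)}M_2$ bits in total. The cells are also small enough that unpacking and testing one list costs $d^{d/5+o(d)}$ parameters, which is negligible. See Appendix~\ref{app:two}.
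\end{proof}

\begin{remark}
The symmetry step in Lemma~\ref{lem:cover} is the classical leave-one-out argument \citep{haussler}. Classifying $z$ by searching the ball around it resembles the reduction of \citet{tramer} from classification to detection.
\end{remark}

\begin{remark}
Theorem 3.3 of \citet{li} states the bound $\widetilde O((\epsilon-\delta)^{-d})$ for both norms, with a proof written for $\ell_\infty$. By Theorem~\ref{thm:lower}, for $p=2$ its implicit constant must grow superexponentially in $d$. The reason is that $[0,1]^d$ has far more volume than the Euclidean unit ball, in which their $\ell_2$ hard instance is placed.
\end{remark}

\section{Networks of Polynomial Depth}\label{sec:depth}

The networks above are extremely deep and rely on weights of very high precision. Let $N_{p,L}$ be defined like $N_p$, but using only networks of depth at most $L$. This restriction squares the required size.

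\begin{theorem}\label{thm:depth}
Fix $\epsilon,\delta$ and $p$. There is $C_0=C_0(\epsilon,\delta)$ such that if $C_0\,d\log d\le L(d)\le e^{o(d)}$, then $N_{p,L(d)}=e^{o(d)}M_p$ as $d\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:depth}.

\section{Conclusion}

We have found the worst-case size of robust ReLU classifiers for linearly separable data, up to a polynomial factor in $d$ for $\ell_\infty$ attacks and a subexponential factor for $\ell_2$ attacks. Antichains and sphere packings give the extremal instances. The exact power of $d$ in Theorem~\ref{thm:inf} remains open, as does a version of Theorem~\ref{thm:two} that is uniform as $\delta/\epsilon\to1$. Our hard instances have random labels, so the results describe the worst case and make no claim about particular natural data sets.

\appendix

\section{Preliminaries}

\subsection{VC dimension}

We use two published results.
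\begin{enumerate}
\item[(F1)] A fixed ReLU architecture, given by a directed acyclic graph with $W\ge2$ parameters, $U$ units and $L$ layers, has VC dimension $O(WU)$ and also $O(WL\log W)$ \citep{bartlett}.
\item[(F2)] If $\mathcal H\subset\{\pm1\}^M$ has VC dimension at most $V$, where $V\ge1$, and $y$ is uniform on $\{\pm1\}^M$, then $\mathbb E\max_{h\in\mathcal H}\frac1M\sum_iy_ih_i=O(\sqrt{V/M})$ \citep[Section 8.3]{vershynin}.
\end{enumerate}

\begin{lemma}\label{lem:vc}
The VC dimension of $\F_n$ is $O(n^2+n\log d)$, and that of $\F_{n,L}$ is $O(nL\log(nd))$.
\end{lemma}

\begin{proof}
Take a nonconstant network in $\F_n$. Repeatedly absorb units with no incoming edge into the biases of the next layer, and delete units with no path to the output. At most $n$ edges and $n$ units remain. There are at most $J=(d+n+1)^{2n}$ such graphs. Each has at most $2n$ parameters when all biases are allowed, and these architectures also realize the constants. If each has VC dimension at most $v$ and their union shatters $m\ge v$ points, Sauer's lemma gives $2^m\le J(em/v)^v$. Hence $m=O(v+\log J)$. Now apply (F1).
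\end{proof}

\subsection{Packings}

The density $\Delta_d$ equals the supremum over periodic packings \citep[Appendix A]{cohn}. We have $\Delta_d\ge2^{-d}$, because doubling the radii of a saturated packing covers space. We also use the standard volume bound: a subset of a Euclidean ball of radius $R$ contains a $\tau$-net of itself with at most $(1+2R/\tau)^d$ points.

The next lemma turns a finite packing into a periodic one by a standard random thinning.

\begin{lemma}\label{lem:pack}
If $X\subset[0,\ell]^d+\B_2(R)$ has mutual Euclidean distances at least $2\rho$, then for every $t>0$,
\[
|X|\le\frac{4\Delta_d}{\kappa_d\rho^d}\;e^{t(R+2\rho)^2}\big(\ell+\sqrt{\pi/t}\big)^d .
\]
\end{lemma}

\begin{proof}
Assume $X\neq\emptyset$, and let $W=X+\B_2(2\rho)$ and $v=\vol W$. Choose an integer $n$ so large that $T=(2nv)^{1/d}$ exceeds $\operatorname{diam}X+2\rho$. Let $g_1,\dots,g_n$ be independent and uniform in the torus $\R^d/T\Z^d$. Keep a point of $X+g_i$ if it lies in no $W+g_j$ with $j\ne i$. Each point is discarded with probability at most $(n-1)v/T^d<\frac12$, so some outcome keeps at least $n|X|/2$ points. Their mutual distances in the torus are at least $2\rho$. They define a periodic packing, so
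\[
\Delta_d\ge\frac{n|X|\kappa_d\rho^d}{2T^d}=\frac{|X|\kappa_d\rho^d}{4v}.
\]
Every point of $W$ is within $R+2\rho$ of $[0,\ell]^d$. The squared distance to a cube is a sum over coordinates, so
\[
v\le e^{t(R+2\rho)^2}\int_{\R^d}e^{-t\operatorname{dist}(x,[0,\ell]^d)^2}\,dx=e^{t(R+2\rho)^2}\big(\ell+\sqrt{\pi/t}\big)^d. \qedhere
\]
\end{proof}

\subsection{Network constructions}\label{app:nets}

Since $x=\sigma(x)-\sigma(-x)$, carrying one value through one layer costs $O(1)$ parameters, and sizes add up to a constant factor under composition. A binary tree computes the maximum or minimum of $m$ values with size $O(m)$ and depth $O(1+\log m)$. A function on $\{0,\dots,n-1\}$ that is constant on each of $J$ intervals partitioning its domain has a piecewise linear extension with at most $2J$ breakpoints. It is therefore computed with one hidden layer and size $O(J)$. We call this \emph{interpolation}.

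A \emph{program} acts on real registers by a fixed sequence of steps. A step overwrites one register with ``if $u\ge0$ then $v$, else $v'$'', where $u,v,v'$ are affine functions of $O(1)$ registers.

\begin{lemma}\label{lem:prog}
Consider a program with $r$ registers and $t$ steps on a bounded set of inputs. Suppose that for some $\theta>0$ no tested value $u$ ever lies in $(-\theta,0)$; this is automatic for a finite set of inputs. Then a network of size $O(rt)$ and depth $O(t)$ agrees with the program on these inputs.
\end{lemma}

\begin{proof}
On these inputs, $\chi=\sigma(u/\theta+1)-\sigma(u/\theta)$ is the indicator of $u\ge0$. If $R$ bounds $|v|$ and $|v'|$, the step outputs $\sigma(v+R-2R(1-\chi))+\sigma(v'+R-2R\chi)-R$. Carry the other registers along.
\end{proof}

A program can read the bits of an integer of known length from the top, in $O(1)$ steps per bit, by comparing with a power of two and subtracting.

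\begin{lemma}[Tables]\label{lem:table}
Every map $\{0,\dots,n-1\}\to\{0,1\}^\beta$ is computed by a network of size $O(\sqrt{n\beta}+\beta^2)$.
\end{lemma}

\begin{proof}
Group the inputs into runs of $J=\lceil\sqrt{n/\beta}\rceil$ consecutive values, padding the last run. On input $x$, interpolation of size $O(\sqrt{n\beta})$ returns the first element $a$ of its run and a $J\beta$-bit integer that lists the outputs on the run. A program with $O(1)$ registers reads these bits. While reading record $j\in\{0,\dots,J-1\}$, it appends each bit to an accumulator if $x=a+j$. This takes $O(J\beta)=O(\sqrt{n\beta}+\beta)$ steps. A second program, with $O(\beta)$ registers and steps, splits the accumulator into its $\beta$ bits.
\end{proof}

\begin{lemma}[Trees]\label{lem:tree}
Let $\{0,\dots,2^\beta-1\}$ be partitioned into $T$ intervals by repeated halving, and let $g$ be $\{0,1\}$-valued and constant on each. Then $g$ is computed by a network of size $O(\sqrt T)$.
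\end{lemma}

\begin{proof}
Let $x$ be the input. Traverse the halving tree depth first from left to right, with a state $(a,\ell)$ that starts at $(0,2^\beta)$ and an output that starts at $0$. On entering an internal node, halve $\ell$. On leaving it, double $\ell$. At a leaf, set the output to $1$ if the leaf has value $1$ and $a\le x<a+\ell$; then, in all cases, add $\ell$ to $a$. Whenever a leaf is reached, $[a,a+\ell)$ is its interval.

The traversal is a word of at most $3T$ commands of four kinds. Cut it into at most $J$ blocks of length $J=\lceil\sqrt{3T}\rceil$, padding with doublings. To find $g(x)$ it suffices to run the block that contains the leaf of $x$, and the index of this block is nondecreasing in $x$. Interpolation of size $O(J)$ therefore returns the block, as a $2J$-bit integer, together with the state at its start. A program with $O(1)$ registers and $O(J)$ steps reads and executes its commands.
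\end{proof}

\begin{lemma}[Voting]\label{lem:vote}
Let $q\ge2$ be an integer, $\xi\in(0,1]$, $C_k=k+[-\xi,1]^d$ and $Z_+,Z_-\subset\R^d$. Suppose that a network $\Phi$ of size $n$ and depth $L$ satisfies, for all $k\in\{0,\dots,q-1\}^d$,
\[
\Phi(z,k)\ge1\quad\text{for }z\in C_k\cap Z_+,\qquad \Phi(z,k)\le0\quad\text{for }z\in C_k\cap Z_- .
\]
Then some network of size $O(dn+d^2\log q)$ and depth $O(L+\log q)$ is positive on $Z_+\cap[0,q]^d$ and negative on $Z_-\cap[0,q]^d$.
\end{lemma}

\begin{proof}
Let $\theta=\xi/(2d+1)$ and $E=\Z+(-\theta,0)$. Binary search for $\lfloor v\rfloor$ only compares $v$ with integers. By Lemma~\ref{lem:prog}, some network $\pi$ of size and depth $O(\log q)$ satisfies $\pi(v)=\min\{\lfloor v\rfloor,q-1\}$ on $[0,q+1)\setminus E$. For $j=0,\dots,2d$ let $k^{(j)}=(\pi(z_i+j\theta))_{i\le d}$, and define
\[
f(z)=\sum_{j=0}^{2d}\Big[\sigma\big(\Phi(z,k^{(j)})\big)-\sigma\big(\Phi(z,k^{(j)})-1\big)\Big]-d-\tfrac12 .
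\]
Let $z\in[0,q]^d$. Distinct shifts differ by a number in $[\theta,1-\theta]$, so for each $i$ at most one $j$ has $z_i+j\theta\in E$. For at least $d+1$ values of $j$, no coordinate lies in $E$. For these, $k^{(j)}\in\{0,\dots,q-1\}^d$ and $z\in C_{k^{(j)}}$, so the summand is $1$ if $z\in Z_+$ and $0$ if $z\in Z_-$. The other summands, at most $d$ of them, lie in $[0,1]$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{lemma}\label{lem:shatter}
There are $M\ge\frac49M_p$ distinct points $z_1,\dots,z_M$ and a vector $u$ with $\|u\|_p=1$ such that, for every $y\in\{\pm1\}^M$, the sets
\[
A_y=\{z_i+\delta u:y_i=1\},\qquad B_y=\{z_i-\delta u:y_i=-1\}
\]
lie in $[0,1]^d$, are $2\epsilon$-separated and have margin $\delta$ in $\ell_p$.
\end{lemma}

\begin{proof}
\emph{(1) The case $p=\infty$.} For $k$ uniform in $\{0,\dots,K-1\}^d$, the sum $\sum_lk_l$ has variance at most $dK^2/12$. By Chebyshev's inequality it lies within $K\sqrt d/2$ of its mean with probability at least $\frac23$. This range contains at most $K\sqrt d+1\le\frac32K\sqrt d$ integers. So some level set of the sum has at least $\frac49K^{d-1}/\sqrt d$ elements.

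Let the $z_i$ be the points $\delta\one+2(\epsilon-\delta)k$ with $k$ in this level set, and let $u=\one$. By \eqref{eq:M}, $z_i\in[\delta,1-\delta]^d$, so $A_y,B_y\subset[0,1]^d$. Distinct integer vectors $k,k'$ with equal sums have $k_l\ge k'_l+1$ for some $l$. Thus for $i\ne j$, some coordinate of $(z_i+\delta\one)-(z_j-\delta\one)$ is at least $2(\epsilon-\delta)+2\delta=2\epsilon$. Finally, $x\mapsto\frac1d\langle\one,x-z_1\rangle$ is $1$-Lipschitz in $\ell_\infty$ and equals $\delta$ on $A_y$ and $-\delta$ on $B_y$.

\emph{(2) The case $p=2$.} Put $\rho=\sqrt{\epsilon^2-\delta^2}$, $\rho'=\rho\sqrt{1+1/d}$ and $t=2\rho/\sqrt d$. Take a periodic packing by balls of radius $\rho'$ with density at least $\Delta_d/2$. By averaging, some translate of it has at least
\[
\frac{t\,\Delta_d}{2\kappa_d(\rho')^d}\ge\frac{M_2}{\sqrt e}\ge\frac49M_2
\]
centers in $[0,1]^{d-1}\times[0,t]$. Replace their last coordinates by $\frac12$ to obtain the $z_i$, and let $u=e_d$. For $i\neq j$ we have $\|z_i-z_j\|_2^2\ge4(\rho')^2-t^2=4\rho^2$. Oppositely labelled points therefore have squared distance at least $4\rho^2+4\delta^2=4\epsilon^2$. They lie in the cube since $\delta<\frac12$, and the hyperplane $x_d=\frac12$ gives margin $\delta$.
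\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Define $R_{\mathcal G}(y)=\max_{g\in\mathcal G}\frac1M\sum_iy_i\sgn g(z_i)$. The point $z_i$ is an admissible perturbation of $z_i+y_i\delta u$. So for every $g\in\mathcal G$ and every $\mu_0$-balanced $P$ on $A_y\cup B_y$,
\begin{equation}\label{eq:err}
\Err_P^{p,\delta}(g)\ge\frac{\mu_0}M\,\#\{i:\sgn g(z_i)\ne y_i\}\ge\frac{\mu_0}2\big(1-R_{\mathcal G}(y)\big).
\end{equation}
By (F2), some $y$ has $R_{\mathcal G}(y)=O(\sqrt{V/M})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $y$ be uniform. Changing one label changes $R_{\mathcal G}$ by at most $2/M$, so McDiarmid's inequality gives $\Pr[R_{\mathcal G}>\mathbb ER_{\mathcal G}+\sqrt{2a/M}]\le e^{-a}$. Apply this to each $\F_n$ with $a=2n$ and to each $\F_{n,L}$ with $a=n+L$. The failure probabilities sum to at most $(e^2-1)^{-1}+(e-1)^{-2}<1$. By (F2) and Lemma~\ref{lem:vc}, a single $y$ satisfies
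\[
R_{\F_n}(y)=O\Big(\frac{n+\log d}{\sqrt M}\Big),\qquad R_{\F_{n,L}}(y)=O\Big(\sqrt{\frac{nL\log(nd)}M}\Big)
\]
for all $n$ and $L$. The error bound now follows from \eqref{eq:err}.

For $n=N_p$, the class $\F_n$ shatters $z_1,\dots,z_M$, so $n^2+n\log d=\Omega(M_p)$. We have $M_\infty\ge2^{d-1}/\sqrt d$ and $M_2\ge1/(2\sqrt d\,\kappa_d)$, so $\log d=O(\sqrt{M_p})$. It follows that $n=\Omega(\sqrt{M_p})$.
\end{proof}

\section{Proofs for Section~\ref{sec:inf}}\label{app:inf}

Call a box in $\Z^d$ \emph{mixed} for a set $G$ if it meets both $G$ and $\Z^d\setminus G$.

\begin{lemma}\label{lem:mixed}
Let $\lambda(x)=\langle w,x\rangle-w_0$ with $\|w\|_1=1$, and let $m\ge1$ be an integer. Let $G\subset\Z^d$ be a union of discrete cubes with $m$ points per side, and suppose that
\begin{equation}\label{eq:sandwich}
\{k\in\Z^d:\lambda(k)\ge2m\}\subset G\subset\{k\in\Z^d:\lambda(k)>-2m\}.
\end{equation}
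Let $t\ge1$ be an integer and $t_1,\dots,t_d\in\{t,2t\}$. Tile $\Z^d$ by the boxes $R_v=\prod_i\{v_it_i,\dots,(v_i+1)t_i-1\}$, $v\in\Z^d$. Then at most $47d^2F$ mixed tiles meet $\{0,\dots,K-1\}^d$, where $F=\max_i\prod_{j\ne i}\lceil K/t_j\rceil$.
\end{lemma}

\begin{proof}
The tiles that meet $\{0,\dots,K-1\}^d$ are indexed by a box $I$, which has at most $F$ lines in each coordinate direction. Let $\Sigma$ be the set of $v\in I$ with $|\lambda(v_1t_1,\dots,v_dt_d)|\le2m+2t$. Since $\lambda$ is $1$-Lipschitz in $\ell_\infty$, \eqref{eq:sandwich} shows that $\Sigma$ contains every $v\in I$ whose tile is mixed. The set $\Sigma$ meets each coordinate line in an interval. In a direction $i$ with $|w_i|\ge1/d$, one step changes $\lambda$ by at least $t/d$. Therefore
\[
|\Sigma|\le\big(4d(1+m/t)+1\big)F\le5d(1+m/t)F .
\]
This proves the lemma if $m<8t$.

Suppose that $m\ge8t$, and put $\mu=m/(4t)\ge2$. Let $E_0\subset\Z^d$ index the tiles contained in one of the cubes that make up $G$. A side of such a cube contains at least $m/(2t)-2\ge\mu$ complete sides of tiles. So $E_0$ is a union of boxes with at least $\mu$ points per side, and the same holds for
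\[
E_i=E_{i-1}+\{-e_i,0,e_i\},\qquad i=1,\dots,d.
\]
A tile that meets one of the cubes has its index within $\ell_\infty$ distance $1$ of the index of a tile inside that cube. Hence every mixed tile has its index in $E_d\setminus E_0$.

On a line in direction $i$, each point of $E_i\setminus E_{i-1}$ directly follows or directly precedes a maximal run of $E_{i-1}$. Runs have at least $\mu$ points, so two points of the same kind are more than $\mu$ apart. An interval of $\ell$ points thus contains at most $2(\ell/\mu+1)$ points of $E_i\setminus E_{i-1}$. Summing over lines gives
\[
|\Sigma\cap(E_i\setminus E_{i-1})|\le2|\Sigma|/\mu+2F\le40d(1+t/m)F+2F\le47dF .
\]
Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
The lower bound is part of Theorem~\ref{thm:lower}. For the upper bound, fix $A$ and $B$.

\textbf{Step 1: Clamp and rescale.} If $x\in[0,1]$ and $|z-x|\le\delta$, then the point of $[\delta,1-\delta]$ nearest to $z$ is also within $\delta$ of $x$. Clamping all coordinates costs $O(d)$ parameters, so we need only classify attacked points in $[\delta,1-\delta]^d$.

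Let $h=(1-2\delta)/K$. By \eqref{eq:M}, $h<2(\epsilon-\delta)$. Apply the map $z\mapsto(z-\delta\one)/h$, and keep the names $A,B$ for the images. The domain becomes $[0,K]^d$ and the radius becomes $r=\delta/h$. The sets $Z_+=A+\B_\infty(r)$ and $Z_-=B+\B_\infty(r)$ are at distance at least $2(\epsilon-\delta)/h>1$. Choose $\xi\in(0,1]$ with $1+\xi<2(\epsilon-\delta)/h$. Then no cell $C_k=k+[-\xi,1]^d$ meets both sets.

\textbf{Step 2: Label the cells.} Let $\lambda(x)=\langle w,x\rangle-w_0$ be positive on $A$ and negative on $B$, with $\|w\|_1=1$. Then $\lambda>-r$ on $Z_+$ and $\lambda<r$ on $Z_-$. Define
\[
G=\{k\in\Z^d:C_k\cap Z_+\ne\emptyset\}\ \cup\ \{k\in\Z^d:\lambda(k)\ge r+1\}.
\]
If $C_k$ meets $Z_+$ then $k\in G$, and if $C_k$ meets $Z_-$ then $k\notin G$.

Put $m=\lfloor2r\rfloor+1$. Since $r+1\le2m$, condition \eqref{eq:sandwich} holds. For $a\in A$, the cell $C_k$ meets $a+\B_\infty(r)$ exactly when $k_i\in[a_i-r-1,a_i+r+\xi]$ for all $i$, and each of these intervals contains at least $m$ integers. Also, every $k$ is a corner of a discrete cube with $m$ points per side on which $\lambda\ge\lambda(k)$. So $G$ is a union of such cubes, and Lemma~\ref{lem:mixed} applies.

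\textbf{Step 3: Build the tree.} Let $b=\lceil\log_2K\rceil$. Start from $\{0,\dots,2^b-1\}^d$ and halve boxes along the coordinates $1,\dots,d$ in cyclic order. A box is split exactly when it is mixed and meets $\{0,\dots,K-1\}^d$.

Each level that can contain a split box corresponds to one pair $(j,i)$ with $0\le j<b$ and $1\le i\le d$. Its boxes have $i$ sides of length $2^{j+1}$ and $d-i$ sides of length $2^j$. Let $K_j=\lceil K/2^j\rceil$. For $j<b$ we have $K_j\ge2$, so $K_{j+1}=\lceil K_j/2\rceil\le\frac23K_j$. As $d\ge2$, the quantity $F$ at this level satisfies
\[
F=K_{j+1}^{\,i-1}K_j^{\,d-i}\le(2/3)^{i-1}K_j^{d-1}\le(2/3)^{i-1+j}K^{d-1}.
\]
These bounds sum to at most $9K^{d-1}$. By Lemma~\ref{lem:mixed}, the tree has $T=O(d^2K^{d-1})$ leaves. Give a leaf the value $1$ if it is contained in $G$, and $0$ otherwise. For $k\in\{0,\dots,K-1\}^d$, the leaf of $k$ is not mixed, so its value indicates whether $k\in G$.

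\textbf{Step 4: Build the network.} Write $k_i=\sum_{j<b}k_{i,j}2^j$ in binary and interleave the bits:
\[
\iota(k)=\sum_{i=1}^d2^{d-i}\sum_{j<b}k_{i,j}2^{jd}.
\]
This is computed by $d$ parallel programs, each with $O(1)$ registers and $O(b)$ steps. Under $\iota$, our tree becomes a repeated halving of $\{0,\dots,2^{bd}-1\}$. By Lemma~\ref{lem:tree}, a network of size $O(d\log K+dK^{(d-1)/2})$ computes the indicator of $G$ on $\{0,\dots,K-1\}^d$. Use it as $\Phi$, ignoring the argument $z$, in Lemma~\ref{lem:vote} with $q=K$. The resulting size is $O(d^2\log K+d^2K^{(d-1)/2})=O(d^2K^{(d-1)/2})$.
\end{proof}

\section{Proofs for Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The lower bound is part of Theorem~\ref{thm:lower}. In the rest of the proof, implicit constants may depend on $c$, and each $o(d)$ is a function of $c$ and $d$ only.

\textbf{Step 1: Rescale and fix parameters.} Divide all lengths by $\epsilon$. Now $A,B\subset[0,1/\epsilon]^d$ are $2$-separated, and the attacked sets are $Z_+=A+\B_2(c)$ and $Z_-=B+\B_2(c)$. Clamping to $[0,1/\epsilon]^d$ does not increase the distance to any data point, so we need only classify points of this cube. Put
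\[
q=\Big\lceil\frac{d^{2/5}}\epsilon\Big\rceil,\qquad h=\frac1{\epsilon q},\qquad \tau=\frac{1-c}{6\log(d+1)},\qquad r=1-3\tau,\qquad \Lambda=\frac{\Delta_d}{\kappa_d(1-c^2)^{d/2}} .
\]
Then $\frac12d^{-2/5}\le h\le d^{-2/5}$, $\tau<\frac16$ and $r>c$. Since $2^{-d}\le\Delta_d\le1$,
\begin{equation}\label{eq:Lambda}
\Lambda=d^{d/2+o(d)},\qquad M_2=e^{o(d)}\Lambda\,\epsilon^{-(d-1)} .
\end{equation}
The cells are $D_k=h(k+[-1/d,1]^d)$ for $k\in\{0,\dots,q-1\}^d$.

\textbf{Step 2: Choose a list for each cell.} Let $X_k=(Z_+\cap D_k)+\B_2(c)$. If $X_k$ is empty, put $S_k=\emptyset$. Otherwise take a $\tau$-net $Y_k\subset X_k$ with $\log|Y_k|=O(d\log d)$. For $y\in Y_k$, choose $z\in Z_+\cap D_k$ within $c$ of $y$, and then $\alpha(y)\in A$ within $c$ of $z$. Then $\|y-\alpha(y)\|_2\le2c$, and both $\alpha(y)$ and $\frac12(y+\alpha(y))$ lie in $D=D_k+\B_2(c)$. Lemma~\ref{lem:cover} gives $S_k\subset A\cap D$ with $|S_k|=O(\Pi\,d\log d)$ and
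\begin{equation}\label{eq:covered}
\operatorname{dist}(x,S_k)\le2r+\tau=2-5\tau\qquad\text{for all }x\in X_k .
\end{equation}
To bound $\Pi$, apply Lemma~\ref{lem:pack} with $\rho=\sqrt{r^2-c^2}$, $\ell=(1+1/d)h$, $R=c$ and $t=d^{9/10}$. Here $R+2\rho\le3$ and $\sqrt{\pi/t}=O(d^{-1/20})\,h$. Also $\rho^d=e^{o(d)}(1-c^2)^{d/2}$, because $\tau\to0$. Hence $\Pi\le e^{o(d)}h^d\Lambda$. All the lists therefore have at most $m$ points, for an integer
\begin{equation}\label{eq:m}
m=e^{o(d)}h^d\Lambda,\qquad m\le d^{d/10+o(d)} .
\end{equation}

The offsets $a-hk$ with $a\in S_k$ lie in $[-2,2]^d$. Round them to a dyadic grid with $O(\log d)$ bits per coordinate, moving each by at most $\tau$. Pad with copies of $4e_1$ to get a list $\widetilde S_k$ of exactly $m$ vectors in $[-4,4]^d$. It is encoded by $\beta=O(md\log d)$ bits, and its coordinates are fixed affine functions of these bits.

\textbf{Step 3: Classify from the list.} Fix a $\tau$-net $U\subset\B_2(c)$ with $|U|\le(1+2/\tau)^d=d^{o(d)}$. Define
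\[
\Psi_k(z)=\max_{u\in U}\ \min_{v\in\widetilde S_k}\ \|z+u-hk-v\|_2^2 .
\]
If $z\in Z_+\cap D_k$, then $z+u\in X_k$ for every $u\in U$. By \eqref{eq:covered} and the rounding bound, $\Psi_k(z)\le(2-4\tau)^2$.

If $z\in Z_-\cap D_k$, then $z+u$ is within $\tau$ of $B$ for some $u\in U$. This point is at distance at least $2-2\tau$ from each rounded point of $S_k\subset A$. It is at distance at least $2$ from the padding point $hk+4e_1$, since the first coordinate of $z+u-hk$ is at most $2$. So $\Psi_k(z)\ge(2-2\tau)^2$.

The two bounds differ by $8\tau-12\tau^2\ge6\tau$. For $z\in D_k$, all coordinates of $z+u-hk-v$ lie in $[-6,6]$. On this interval, a piecewise linear function with $O(\sqrt{d/\tau})$ pieces approximates the square within $\tau/d$. Using it in every coordinate approximates $\Psi_k$ within $\tau$. After a decreasing affine map, we obtain a network $\Phi_0$, with inputs $z$, $k$ and the bits of $\widetilde S_k$, such that
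\begin{equation}\label{eq:phi0}
\Phi_0\ge1\ \text{ for }z\in Z_+\cap D_k,\qquad \Phi_0\le0\ \text{ for }z\in Z_-\cap D_k .
\end{equation}
This network does not depend on the cell. Its size is at most $m|U|d^{O(1)}\le d^{d/10+o(d)}$, and its depth is $O(1+\log(m|U|))=O(d\log d)$.

\textbf{Step 4: Store the lists near the hyperplane.} Let $\lambda(x)=\langle w,x\rangle-w_0$ be positive on $A$ and negative on $B$, with $\|w\|_2=1$. After permuting coordinates, $|w_d|\ge d^{-1/2}$. Call $k$ \emph{active} if $D_k$ meets $\{|\lambda|\le1\}$. An active $k$ has $|\lambda(hk)|\le1+h\sqrt d$. So two active indices that agree in the first $d-1$ coordinates differ in the last by at most
\[
2(1+h\sqrt d)\sqrt d/h\le4d^{9/10}+2d<7d .
\]
The address $(k_1,\dots,k_{d-1},\,k_d\bmod7d)$ is therefore injective on active indices. Read it in mixed radix as an integer less than $n=7dq^{d-1}$. Long division computes the remainder in $O(\log q)$ program steps.

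Store the bits of $\widetilde S_k$ at the address of each active $k$, and zeros at unused addresses. By \eqref{eq:Lambda} and \eqref{eq:m},
\begin{equation}\label{eq:nbeta}
n\beta\le e^{o(d)}(\epsilon h)^{-(d-1)}h^d\Lambda\le e^{o(d)}M_2 .
\end{equation}
Lemma~\ref{lem:table} performs the lookup with size at most $e^{o(d)}\sqrt{M_2}+d^{d/5+o(d)}$.

\textbf{Step 5: Assemble the network.} Feed the retrieved bits to $\Phi_0$ and set
\[
\Phi(z,k)=\min\Big\{\max\Big\{\Phi_0,\ \frac{\lambda(z)-c}{1-c}\Big\},\ \frac{\lambda(z)+1}{1-c}\Big\}.
\]
Let $z\in Z_+\cap D_k$. Then $\lambda(z)>-c$, so the last term exceeds $1$. Either $\lambda(z)\ge1$, and the middle term is at least $1$, or $k$ is active, and \eqref{eq:phi0} applies. Thus $\Phi\ge1$.

Let $z\in Z_-\cap D_k$. Then $\lambda(z)<c$, so the middle term is negative. Either $\lambda(z)\le-1$, and the last term is at most $0$, or $k$ is active, and \eqref{eq:phi0} applies. Thus $\Phi\le0$.

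Lemma~\ref{lem:vote}, applied in the variable $z/h$ with $\xi=1/d$, now gives a robust classifier. Carrying $z$ and $k$ through the lookup, and voting, multiply the size by $d^{O(1)}$. The total size is at most
\[
e^{o(d)}\sqrt{M_2}+d^{d/5+o(d)}+d^{O(1)}\log q .
\]
By \eqref{eq:Lambda}, $\sqrt{M_2}=d^{d/4+o(d)}\epsilon^{-(d-1)/2}$, while $\log q=O(\epsilon^{-1/2}\log d)$. So the last two terms are also at most $e^{o(d)}\sqrt{M_2}$, uniformly in $\epsilon$.
\end{proof}

\section{Proofs for Section~\ref{sec:depth}}\label{app:depth}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Constants may depend on $\epsilon$ and $\delta$. For $n=N_{p,L}$, the class $\F_{n,L}$ shatters the points of Lemma~\ref{lem:shatter}. By Lemma~\ref{lem:vc}, $nL\log(nd)=\Omega(M_p)$. Either $n\ge M_p$, or $\log(nd)=O(d\log d)$. In both cases $n\ge e^{-o(d)}M_p$.

For the upper bound, replace bit extraction by interpolation. When $p=\infty$, the function passed to Lemma~\ref{lem:tree} is constant on $T=O(d^2K^{d-1})$ intervals, so one hidden layer of size $O(T)$ computes it. The final network has size $O(d^3K^{d-1})$ and depth $O(\log K)$.

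When $p=2$, compute each of the $\beta$ bits of the table by its own interpolation. By \eqref{eq:nbeta}, this takes one hidden layer of size at most $e^{o(d)}M_2$. The rest of the construction is unchanged and has depth $O(\log q+d\log d)=O(d\log d)$.
\end{proof}

\end{document}
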